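# CLUSTERED MATRIX APPROXIMATION IN GAUSSIAN NOISE: OPTIMAL BASES ABOVE A COVERING TREE THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clustered matrix has the form $\bar U\bar S\bar V^{\mathsf T}$ with block diagonal bases $\bar U$ and $\bar V$. We ask how accurately these bases can be computed from a noisy copy when the core $\bar S$ is unknown and every block may be too weak for an SVD. We assume a known partition into a fixed number of clusters of size proportional to $n$, a common rank $k=o(n)$, a bounded core, and Gaussian noise of known variance. Given lower bounds on the singular values of the core blocks define a weighted graph on the clusters, which we assume connected. If its universal covering tree has spectral radius greater than one, a polynomial time algorithm brings all principal angles arbitrarily close to their optimal values, for every such core. The comparison is for Gaussian random bases and includes methods that know the core and have unlimited time. If the spectral radius is less than one and $k\to\infty$, there is a random core obeying the same bounds for which all polynomial estimators of degree at most $k^{1/18}$ have vanishing correlation with the true projectors.

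**Key words.** clustered matrix approximation, principal angles, spiked random matrices, universal cover, probabilistic algorithms

**AMS subject classifications.** 65F55, 60B20, 62H25, 05C50

## 1. Introduction.

### 1.1. Motivation.

Savas and Dhillon [19] approximate a partitioned matrix using one basis for each row cluster, one for each column cluster, and a small core. They obtain the bases from SVDs of selected blocks, and mention an SVD of concatenated blocks as an alternative. They leave open how to decide whether a block is worth using [19, Remarks 3.1 and 3.2]. This suggests a question. *If the data are a clustered matrix plus noise, how weak may the blocks be, and how accurately can the bases then be computed?*

We list the $r$ row clusters and $c$ column clusters in one index set, and write $i\sim j$ when one of $i,j$ is a row cluster and the other a column cluster. Cluster $i$ has size $n_i=\alpha_i n$ and basis $U_i\in\mathbb R^{n_i\times k}$. We observe $A=X+W$, with blocks

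$$A_{ij}=U_iS_{ij}U_j^{\mathsf T}+W_{ij},\qquad i\sim j. \tag{1.1}$$

Exchanging $i$ and $j$ transposes a block. The entries of $W$ are independent $N(0,1/n)$ variables, independent of the bases and the core. Throughout, $n\to\infty$, $k=o(n)$, $\|U_i^{\mathsf T}U_i-I\|\to0$ in probability, and

$$s_{ij}\le\sigma_{\min}(S_{ij})\le\|S_{ij}\|\le\bar s. \tag{1.2}$$

The numbers $r,c,\alpha_i>0$, $s_{ij}=s_{ji}\ge0$, and $\bar s$ are fixed. The graph $\mathcal G$ whose edges are the pairs with $s_{ij}>0$ is assumed connected. The core is otherwise arbitrary. We speak of *Gaussian bases* when the $U_i$ have independent $N(0,1/n_i)$ entries, independent of the core.

Weak blocks must be combined. Around a cycle of $\mathcal G$ the unknown $S_{ij}$ may cancel one another, whereas on a tree they can always be aligned. We therefore use the *universal covering tree* of $\mathcal G$. Its nodes are the nonbacktracking walks from a fixed cluster, labeled by their endpoints, and each walk is adjacent to its one-step extensions. An *unrolling* $\mathcal T$ is a finite subtree. The neighbors of any node of $\mathcal T$ have distinct labels.

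Give an edge with labels $i,j$ the weight $w_{ij}=s_{ij}^2/\sqrt{\alpha_i\alpha_j}$, and let $\rho(\cdot)$ be the spectral radius of the weighted adjacency matrix. Set

$$\rho=\rho(\mathcal G),\qquad \tilde\rho=\sup_{\mathcal T}\rho(\mathcal T).$$

Thus $\tilde\rho$ is the spectral radius of the covering tree. Lifting the Perron vector of $\mathcal G$ shows that $\tilde\rho\le\rho$.

For an orthonormal estimate $\hat U_i$, the eigenvalues of $U_i^{\mathsf T}\hat U_i\hat U_i^{\mathsf T}U_i$ are, up to $o(1)$, the squared cosines of the principal angles. To describe the best value of this matrix, define for positive semidefinite $k\times k$ matrices $Q=(Q_i)$

$$\Gamma_i(Q)=\sum_{j\sim i}S_{ij}Q_jS_{ji},\qquad F_i(Q)=\Gamma_i(Q)\bigl(\alpha_iI+\Gamma_i(Q)\bigr)^{-1}. \tag{1.3}$$

The map $F$ preserves the semidefinite order, so its iterates $F^t(I)$ decrease to a fixed point $Q^*$. The corresponding squared error, summed over the $rc$ blocks, is

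$$e^*=\sum\bigl(\|S_{ij}\|_F^2-\operatorname{tr}(Q_i^*S_{ij}Q_j^*S_{ji})\bigr).$$

*Example* 1.1. Let $r=c=10$ and $\alpha_i=1$, and let each $S_{ij}$ be $s$ times an unknown orthogonal matrix. The covering tree is 10-regular, so $\tilde\rho=2\sqrt9\,s^2$, while $\rho=10s^2$. The following conditions give a nonvanishing overlap with the true bases.

| Method | Condition |
|---|---|
| SVD of one block, $k$ fixed [7] | $s^2>1$ |
| SVD of a block row, $k$ fixed [3, 7] | $s^2>1/\sqrt{10}$ |
| Algorithm 1 | $s^2>1/6$ |
| Exhaustive search, $k\log^3n=o(n)$ | $s^2>1/10$ |

For $s^2>1/10$ we have $Q_i^*=(1-1/(10s^2))I$. At $s^2=1/4$ both SVDs give asymptotically zero overlap, while Algorithm 1 gives squared cosines arbitrarily close to the optimal value $0.6$. Even as $s^2$ decreases to $1/6$, the attainable value stays above $0.4$.

### 1.2. Contributions.

Under the assumptions above we obtain three results.

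First, suppose $\rho>1$ and the bases are Gaussian. Then no method using $o(n)$ vectors per cluster asymptotically improves on $Q^*$ or $e^*$, even if it knows the core (Theorem 3.1).

Second, if $\tilde\rho>1$, a polynomial time algorithm approaches both limits without knowing the core (Theorem 3.2). This is our main result. It holds for every core satisfying (1.2), for all $k$ angles simultaneously, and for every $k=o(n)$.

Third, the condition on $\tilde\rho$ is matched by a lower bound for low-degree polynomials. If $\tilde\rho<1$ and $k\to\infty$, they fail on randomly rotated cores (Theorem 4.1). Exhaustive search still finds a positive overlap for these cores when $\rho>1$ and $k\log^3n=o(n)$ (Proposition 4.4).

### 1.3. Outline.

Section 2 develops the tools. Section 3 contains the algorithm and its optimality, and section 4 treats the range below the threshold. We discuss related work in section 5 and conclude in section 6.

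### 1.4. Notation.

The spectral norm is $\|\cdot\|$, and $Y\approx Z$ means $\|Y-Z\|\to0$ in probability. Random $o(\cdot)$ terms and boundedness are also understood in probability. We abbreviate "with probability tending to one" as w.h.p. Positive constants $C,\delta,\eta$ may change between occurrences and never depend on $n$, $k$, or the particular core.

A walk $\gamma=(i_0,\dots,i_t)$ satisfies $i_{l-1}\sim i_l$. It has length $|\gamma|=t$ and endpoint $e(\gamma)=i_t$. We put $\alpha_\gamma=\alpha_{i_0}\cdots\alpha_{i_{t-1}}$ and $S_\gamma=S_{i_0i_1}\cdots S_{i_{t-1}i_t}$, and write $i\gamma$ for $\gamma$ with $i$ prepended. A node of $\mathcal T$ used as a subscript of $\alpha,s,U,S,A,W$ stands for its label, except that $s_{xy}=0$ for nonadjacent nodes.

## 2. Preliminaries.

### 2.1. Fixed points.

LEMMA 2.1. *Let $\mathcal H$ be $\mathcal G$ or an unrolling, with $\rho(\mathcal H)>1$. There are $m_x\in(0,1)$, $x\in\mathcal H$, such that*

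$$m_x=g_xh_x,\qquad h_x=\sum_y s_{xy}^2m_y,\qquad g_x=(\alpha_x+h_x)^{-1}.$$

*They satisfy*

$$g_x^{-1}+\sum_y s_{xy}^2\alpha_yg_y=D_x:=\alpha_x+\sum_y s_{xy}^2. \tag{2.1}$$

*The matrix $\Upsilon=(\alpha_xg_x^2s_{xy}^2)$ satisfies $(\Upsilon m)_x=(1-m_x)m_x$, and hence has spectral radius less than one.*

*Proof.* The monotone map $m\mapsto (h_x/(\alpha_x+h_x))_x$ increases a small positive multiple of the Perron vector of $(s_{xy}^2/\alpha_x)$. Its iterates converge to a positive fixed point. The identities follow from $\alpha_xg_x=1-m_x$. ∎

LEMMA 2.2. *Suppose $\rho>1$, and let $\mu=\min_i m_i$ for $\mathcal H=\mathcal G$. Then $Q_i^*\succeq\mu I$. If $1/\theta'=\mu+(1-\mu)/\theta$, then $F(\theta Q^*)\succeq\theta'Q^*$ for $0<\theta\le1$, and $F(\theta Q^*)\preceq\theta'Q^*$ for $\theta\ge1$.*

*Proof.* By (1.2), $F_i((m_jI)_j)\succeq m_iI$, so $F^t(I)_i\succeq m_iI$ for all $t$. The matrices $Q_i^*$ and $F_i(\theta Q^*)$ have common eigenvectors. An eigenvalue $q\ge\mu$ of the first corresponds to the eigenvalue $q/(q+(1-q)/\theta)$ of the second. This denominator decreases in $q$ for $\theta\le1$ and increases for $\theta\ge1$. ∎

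### 2.2. Products of noise blocks.

Let the matrices $E_i$ be jointly independent of $W$, with $o(n)$ columns and $E_i^{\mathsf T}E_i\approx I$. Set $\Phi_{(i)}=E_i$. For a walk $\gamma$ starting at $j\sim i$, set

$$\Phi_{i\gamma}=W_{ij}\Phi_\gamma-\alpha_j\Phi_{\gamma'}, \tag{2.2}$$

where the last term is present only if $\gamma=j\gamma'$ and $\gamma'$ starts at $i$. The next proof uses the Gaussian conditioning technique of [5, 8].

LEMMA 2.3. *For fixed walks with the same starting point, $\Phi_\gamma^{\mathsf T}\Phi_\beta\approx\mathbf 1_{\gamma=\beta}\,\alpha_\gamma I$.*

*Proof.* Assume the claim for lengths at most $t$. Let $P_i$ project onto the columns of all $\Phi_\beta$ with $\beta$ starting at $i$ and $|\beta|<t$. Then $P_i\approx\sum_\beta\Phi_\beta\Phi_\beta^{\mathsf T}/\alpha_\beta$.

Condition on the $E_i$ and the products $W_{ij}P_j$ revealed so far. These determine all $\Phi_\gamma$ with $|\gamma|\le t$. Conditionally, $(I-P_i)W_{ij}(I-P_j)$ can be written as $(I-P_i)W'_{ij}(I-P_j)$ with an independent copy $W'$ of $W$.

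Let $\gamma$ start at $j$ and have length $t$, so that $P_j\Phi_\gamma\approx0$. For $|\beta|<t$, (2.2) and the hypothesis give

$$(W_{ji}\Phi_\beta)^{\mathsf T}\Phi_\gamma\approx\mathbf 1_{\gamma=j\beta}\,\alpha_j\alpha_\beta I.$$

Thus $P_iW_{ij}\Phi_\gamma$ is asymptotically the term subtracted in (2.2). Since $P_i$ has rank $o(n)$, it follows that $\Phi_{i\gamma}\approx W'_{ij}\Phi_\gamma$.

For fixed $i$ the $W'_{ij}$ are independent. Standard singular value bounds for Gaussian matrices with $o(n)$ columns now give the claimed products among walks of length $t+1$, and their asymptotic orthogonality to the shorter ones. ∎

An *expansion at $j$* is a sum $Z=\sum\Phi_\gamma C_\gamma$ over a fixed finite set of walks starting at $j$. The coefficient matrices must have bounded norm, but may depend on $W$. Define the expansion $L_{ij}Z=\sum\Phi_{i\gamma}C_\gamma$ at $i$. Lemma 2.3 and (2.2) give

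$$(L_{ij}Z)^{\mathsf T}L_{il}Z'\approx\mathbf 1_{j=l}\,\alpha_iZ^{\mathsf T}Z',\qquad E_i^{\mathsf T}L_{ij}Z\approx0, \tag{2.3}$$

$$W_{ij}Z=L_{ij}Z+\alpha_jZ_i\qquad\text{if }Z=E_jC+\sum_{l\sim j}L_{jl}Z_l. \tag{2.4}$$

The following recursion, a form of approximate message passing [5], will give both the upper and the lower bound on accuracy.

LEMMA 2.4. *Let $E_i=[U_i\ G_i]$, where $G_i$ may be empty. Let $\Theta_i\succeq0$ be bounded, and let $J_i$ be $G_i$ times a bounded matrix, with $J_i^{\mathsf T}J_i\approx\alpha_i\Theta_i$. Starting from $(Z^0,Q^0)=(0,0)$ or $(U,I)$, define*

$$\Lambda_i^t=\Theta_i+\Gamma_i(Q^t),\qquad R_i^t=(\alpha_iI+\Lambda_i^t)^{-1},\qquad Q_i^{t+1}=\Lambda_i^tR_i^t,$$

$$Z_i^{t+1}=\Bigl(U_i\Lambda_i^t+J_i+\sum_{j\sim i}L_{ij}Z_j^tS_{ji}\Bigr)R_i^t. \tag{2.5}$$

*Then $U_i^{\mathsf T}Z_i^t\approx(Z_i^t)^{\mathsf T}Z_i^t\approx Q_i^t$ for every fixed $t$.*

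*Proof.* By (2.3), the summands in (2.5) have asymptotically orthogonal columns. By induction, their sum has Gram matrix asymptotic to $(\Lambda_i^t)^2+\alpha_i\Lambda_i^t$, and its product with $U_i^{\mathsf T}$ is asymptotic to $\Lambda_i^t$. ∎

### 2.3. Three known results.

THEOREM 2.5 (see [4, Thm. 2.1] and Lehner's formula [4, Lem. 2.4]). *Let $N=\sum_a\zeta_aB_a$, with independent standard Gaussians $\zeta_a$ and symmetric $d\times d$ matrices $B_a$ of disjoint supports. Put $v=\max_a\|B_a\|_F$ and $\sigma^2=\|\mathbb EN^2\|$. For deterministic symmetric $D$ and $Z\succ0$, with probability at least $1-e^{-u^2}$,*

$$\lambda_{\max}(N-D)\le\lambda_{\max}(Z^{-1}+\mathbb E[NZN]-D)+C\sqrt{v\sigma}\,(\log d)^{3/4}+Cvu.$$

THEOREM 2.6 (a special case of [11, Thm. 1.5]). *Let $P$ be a noncommutative polynomial of fixed degree in a fixed number of unitaries and their adjoints, with matrix coefficients of order $O(k)$. Let $O$ consist of independent Haar orthogonal $k\times k$ matrices, and let $u$ consist of the generators of a free group in its regular representation. For fixed $\epsilon>0$ and large $k$,*

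$$\mathbb P\bigl(\|P(O)\|>(1+\epsilon)\|P(u)\|\bigr)\le Cke^{-\delta k/\log^2k}.$$

THEOREM 2.7 (see [20, Thm. 2.2]). *Let the scalar $x$ and the vector $Y$ have finite moments, and let $\zeta$ be an independent standard Gaussian vector. Write $\kappa$ for the joint cumulant. Every polynomial $f=f(Y+\zeta)$ of degree at most $d_*$ satisfies*

$$(\mathbb E fx)^2\le\mathbb Ef^2\,\sum_{d=0}^{d_*}\frac1{d!}\sum_{a_1,\dots,a_d}\kappa(x,Y_{a_1},\dots,Y_{a_d})^2.$$

## 3. Optimal clustered approximation.

In this section the cores form any deterministic sequence satisfying (1.2).

### 3.1. A limit for all methods.

THEOREM 3.1. *Suppose $\rho>1$ and the bases are Gaussian. Let $V_i$ have $o(n)$ orthonormal columns, and let $\hat X$ have rank $o(n)$. Both may be arbitrary functions of $A$, the core, and independent randomness. Then*

$$U_i^{\mathsf T}V_iV_i^{\mathsf T}U_i\preceq Q_i^*+o(1)I,\qquad \|X-\hat X\|_F^2\ge e^*-o(k).$$

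*Proof.* Call a matrix $Z$ *invisible* if $V^{\mathsf T}Z\approx0$ for every estimator $V$ with bounded norm and $o(n)$ columns. Invisibility is preserved by sums, by bounded right factors, by left multiplication with a block of $A$, and by $\approx$. Take $E_i=U_i$ and put

$$\xi_i=\sum_{j\sim i}W_{ij}U_jS_{ji}-\alpha_iU_i.$$

Given $(U_j)_{j\ne i}$, the pair $(\xi_i,A)$ is jointly Gaussian. Corresponding rows of $\xi_i$ and $A_{ij}$ have cross-covariance

$$S_{ij}U_j^{\mathsf T}/n-\alpha_iS_{ij}U_j^{\mathsf T}/n_i=0,$$

and all other cross-covariances vanish as well. So $\xi_i$ is conditionally independent of $A$. Its rows are independent centered Gaussians with a common covariance of norm $O(1/n)$. Hence $\xi_i$ is invisible.

Define $\xi_{i\gamma}=L_{ij}\xi_\gamma$ for $\gamma$ starting at $j$. By (2.4) and $U_j^{\mathsf T}\xi_j\approx-\alpha_jI$,

$$A_{ij}\xi_j\approx-\alpha_jU_iS_{ij}+\xi_{(i,j)}+\alpha_jU_iS_{ij}=\xi_{(i,j)}.$$

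If $\gamma=j\gamma'$ and $\gamma'$ starts at $l$, then $U_j^{\mathsf T}\xi_\gamma\approx0$, and so $A_{ij}\xi_\gamma\approx\xi_{i\gamma}+\mathbf 1_{i=l}\,\alpha_j\xi_{\gamma'}$. By induction every $\xi_\gamma$ is invisible.

Apply Lemma 2.4 from $(U,I)$ with $\Theta_i=0$ and $J_i=0$. Equation (2.5) becomes

$$Z_i^{t+1}-U_i=\Bigl(\xi_i+\sum_jL_{ij}(Z_j^t-U_j)S_{ji}\Bigr)R_i^t.$$

Thus $Z_i^t-U_i$ is a bounded combination of the $\xi_\gamma$, and $V_i^{\mathsf T}U_i\approx V_i^{\mathsf T}Z_i^t$. It follows that

$$U_i^{\mathsf T}V_iV_i^{\mathsf T}U_i\preceq F^t(I)_i+o(1)I.$$

Since $I\preceq Q^*/\mu$, Lemma 2.2 gives $F^t(I)\preceq\theta_tQ^*$ with $\theta_t\to1$ independently of $n$. This proves the first claim.

For the second, let $P_i$ project onto the span of the columns of all $\hat X_{ij}$, $j\sim i$. With $\tilde Q_i=U_i^{\mathsf T}P_iU_i$, the error $\|X_{ij}-\hat X_{ij}\|_F^2$ is at least

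$$\|X_{ij}-P_iX_{ij}P_j\|_F^2=\|S_{ij}\|_F^2-\operatorname{tr}(\tilde Q_iS_{ij}\tilde Q_jS_{ji})+o(k). \tag{3.1}$$

The trace is monotone in $\tilde Q_i$ and $\tilde Q_j$, so the first claim applies. ∎

### 3.2. Algorithm.

The algorithm gets a rough estimate from an unrolling, enlarges it to a block Krylov space, and compresses that space to dimension $k$.

Each stage uses its own copy of the data, obtained by Gaussian cloning as in [9]. Let $p_1=1/(1+\tau)$ and $p_2=p_3=(1-p_1)/2$. Choose an orthogonal $3\times3$ matrix $(o_{lq})$ with first column $(\sqrt{p_l})$, and draw independent matrices $\Omega_2,\Omega_3$ distributed as $W$. Then

$$A^{(l)}=A+(o_{l2}\Omega_2+o_{l3}\Omega_3)/\sqrt{p_l}=X+W^{(l)},\qquad l=1,2,3, \tag{3.2}$$

where the $W^{(l)}$ are independent and have entries of variance $1/(p_ln)$.

---

**Algorithm 1** Clustered approximation by unrolling.

**Input:** $A$, rank $k$, numbers $\alpha_i$ and $s_{ij}$, unrolling $\mathcal T$, parameters $\tau>0$ and $t$.

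**Output:** Bases $\hat U_i$ and blocks $\hat X_{ij}=\hat U_i\hat S_{ij}\hat U_j^{\mathsf T}$.

1: Form $A^{(1)},A^{(2)},A^{(3)}$ by (3.2).

2: Form the symmetric block matrix $H$, indexed by the nodes of $\mathcal T$, with $H_{xy}=s_{xy}A^{(1)}_{xy}$ for $x\neq y$ and $H_{xx}=-\bigl((1+\tau)\alpha_x+\sum_ys_{xy}^2\bigr)I$.

3: Compute eigenvectors for the $|\mathcal T|k$ largest eigenvalues of $H$. Choose $V_j$ with $|\mathcal T|^2k$ orthonormal columns whose span contains all their blocks with label $j$.

4: Set $Y_i=[A_{ij}^{(2)}V_j]_{j\sim i}$ and $\mathcal K_i^1=\operatorname{range}(Y_i)$.

5: For $1\le l<t$, set $\mathcal K_i^{l+1}=\mathcal K_i^l+\sum_{j\sim i}A_{ij}^{(1)}\mathcal K_j^l$. Let $P_i$ project onto $\mathcal K_i^t$.

6: Let $\hat U_i$ hold the $k$ leading left singular vectors of $[P_iA_{ij}^{(3)}P_j]_{j\sim i}$. Set $\hat S_{ij}=\hat U_i^{\mathsf T}A_{ij}^{(3)}\hat U_j$.

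---

THEOREM 3.2. *Suppose $\tilde\rho>1$, and let $\epsilon>0$. There are $\mathcal T,\tau,t$, depending only on $\epsilon$, $(\alpha_i)$, $(s_{ij})$, and $\bar s$, such that w.h.p. Algorithm 1 gives*

$$U_i^{\mathsf T}\hat U_i\hat U_i^{\mathsf T}U_i\succeq(1-\epsilon)Q_i^*\quad\text{for all }i,\qquad \|X-\hat X\|_F^2\le e^*+\epsilon k.$$

The bases need not be Gaussian here. The work consists of one symmetric eigenproblem of order $O(n)$ and $O(n^2k)$ further operations. The lower bounds $s_{ij}$ serve only to start the method, and the accuracy $Q^*$ is that of the actual core.

### 3.3. Analysis of the unrolled matrix.

The copy $A^{(1)}$ obeys (1.1) with $n$ replaced by $n/(1+\tau)$ and $\alpha_i$ by $(1+\tau)\alpha_i$. It therefore suffices to analyze steps 2 and 3 with $A^{(1)}=A$, $\tau=0$, and $\rho(\mathcal T)>1$.

Take $m,g,h,D$ from Lemma 2.1 for $\mathcal T$, and let $D$ also denote $\operatorname{diag}(D_xI)$. Then

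$$H=H_0+\mathcal UB\,\mathcal U^{\mathsf T},\qquad H_0=N-D,$$

where $N_{xy}=s_{xy}W_{xy}$, $B_{xy}=s_{xy}S_{xy}$, and $\mathcal U=\operatorname{diag}(U_x)$. The same noise block may occur many times in $N$.

LEMMA 3.3. *W.h.p. $H_0\preceq-\eta I$. For each fixed $l$ there is a constant diagonal matrix $\Delta_l$ such that*

$$\mathcal U^{\mathsf T}H_0^l\,\mathcal U\approx\Delta_l\otimes I_k.\qquad\text{Moreover,}\qquad \mathcal U^{\mathsf T}(-H_0)^{-1}\mathcal U\approx\operatorname{diag}(g)\otimes I_k. \tag{3.3}$$

*Proof.* Let $Z=\operatorname{diag}(z_xI)$. Distinct neighbors of a node have distinct labels, so $Z^{-1}+\mathbb E[NZN]$ is block diagonal, with scalar blocks $z_x^{-1}+\sum_ys_{xy}^2\alpha_yz_y$. By (2.1), this equals $D_x$ at $z=g$. Its derivative there in the direction $(m_y/\alpha_y)_y$ is $h_x-h_x/(1-m_x)<0$. Some $z$ thus makes it at most $D_x-2\eta$ for all $x$. Theorem 2.5, with $v=O(n^{-1/2})$ and $\sigma=O(1)$, gives the first claim.

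Take $E_i=U_i$. For a walk $\gamma=(x_0,\dots,x_q)$ in $\mathcal T$, let $\Psi_\gamma$ be the block column with the matrix $\Phi$ of the label sequence in block $x_0$ and zeros elsewhere. A walk is determined by $x_0$ and its labels. Hence $\Psi_\gamma^{\mathsf T}\Psi_\beta\approx\mathbf 1_{\gamma=\beta}\,\alpha_\gamma I$, and (2.2) gives

$$N\Psi_\gamma=\sum_ys_{yx_0}\Psi_{y\gamma}+s_{x_0x_1}\alpha_{x_0}\Psi_{(x_1,\dots,x_q)},$$

with the last term absent if $q=0$. Multiplication by $H_0$ therefore preserves the endpoint of a walk. The block columns of $\mathcal U$ are the $\Psi_{(y)}$, so the first part of (3.3) follows.

Fix $y$. Put $c_\gamma=\prod_{l=0}^qg_{x_l}\prod_{l=1}^qs_{x_{l-1}x_l}$, and let $R_p=\sum c_\gamma\Psi_\gamma$, summed over walks ending at $y$ of length at most $p$. By (2.1), the coefficient of $\Psi_\gamma$ in $-H_0R_p$ is one if $|\gamma|=0$ and zero if $0<|\gamma|<p$. The remaining terms have squared norm at most

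$$C\sum_{|\gamma|\in\{p,p+1\}}c_\gamma^2\alpha_\gamma+o(1)\le C\|\Upsilon^p\|+o(1).$$

Also $\mathcal U^{\mathsf T}R_p\approx g_ye_y\otimes I_k$ and $\|H_0^{-1}\|\le1/\eta$. Letting $n\to\infty$ and then $p\to\infty$ proves the second part. ∎

The next lemma shows that the rough estimate, once transported by the core, misses no direction in any cluster.

LEMMA 3.4. *Let $M_j=U_j^{\mathsf T}V_j$ and $t_0=|\mathcal T|+r+c$. W.h.p., for every cluster $i$,*

$$\sum_{\gamma\text{ from }i,\ 1\le|\gamma|\le t_0}S_\gamma M_{e(\gamma)}M_{e(\gamma)}^{\mathsf T}S_\gamma^{\mathsf T}\succeq\delta I. \tag{3.4}$$

*Proof.* Let $\Pi$ project onto the eigenvectors computed in step 3. Since $H-H_0$ has rank at most $|\mathcal T|k$, all other eigenvalues of $H$ are at most $-\eta$. Also $\|H\|,\|H_0\|\le C$ w.h.p.

Root $\mathcal T$ at a node $o$, and let $a\in\mathbb R^k$ be a unit vector. All estimates below are uniform in $a$. Put $a_o=a$, and for a child $y$ of $x$ put $a_y=S_{yx}a_x/\|S_{yx}a_x\|$. Then $a_x^{\mathsf T}S_{xy}a_y\ge s_{xy}$ on every edge.

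Let $b=(h_xa_x)_x$ and $\psi=(-H_0)^{-1}\mathcal Ub$. By (3.3), $\mathcal U^{\mathsf T}\psi\approx(m_xa_x)_x$. Hence $\|\psi\|\ge\|m\|-o(1)$ and

$$\psi^{\mathsf T}H\psi\ge-\sum_xh_xm_x+\sum_{x,y}s_{xy}^2m_xm_y-o(1)=-o(1).$$

On the other hand, $\psi^{\mathsf T}H\psi\le(C+\eta)\|\Pi\psi\|^2-\eta\|\psi\|^2$. So $\|\Pi\psi\|$ is bounded away from zero. Approximating $-1/z$ on $[-C,-\eta]$ gives a fixed polynomial $f$ with

$$\|\Pi f(H_0)\,\mathcal Ub\|\ge\delta. \tag{3.5}$$

Let $\omega$ be the maximum of $\|M_{e(\gamma)}^{\mathsf T}S_\gamma^{\mathsf T}a\|$ over walks from the label of $o$ with $|\gamma|\le|\mathcal T|$. If $x$ has label $j$, the choice of $V_j$ gives $\|\Pi\,\mathcal U(e_x\otimes u)\|\le\|M_j^{\mathsf T}u\|$ for all $u$. Block $x$ of $b$, and of $B(\Delta_l\otimes I)b$, is a bounded scalar combination of such vectors $S_\gamma^{\mathsf T}a$ with $e(\gamma)=j$. Consequently $\Pi\,\mathcal U$ maps both vectors to vectors of norm $O(\omega)$. Since $\Pi$ commutes with $H$,

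$$\Pi H_0^{l+1}\mathcal Ub\approx H\,\Pi H_0^l\,\mathcal Ub-\Pi\,\mathcal UB(\Delta_l\otimes I)b.$$

By induction on $l$, the left side of (3.5) is at most $C\omega+o(1)$. Thus $\omega$ is bounded away from zero.

This proves the analogue of (3.4) at the label of $o$, with lengths $0\le|\gamma|\le|\mathcal T|$. For general $i$, prepend a walk in $\mathcal G$ from $i$ to that label, of length between $1$ and $r+c$, and use (1.2). ∎

### 3.4. Proof of Theorem 3.2.

Choose $\mathcal T$ and $\tau<\mu$ with $\rho(\mathcal T)>1+\tau$. We apply sections 2.2 and 3.3 to $A^{(1)}$, with $\alpha_i'=(1+\tau)\alpha_i$ in place of $\alpha_i$. The symbols $F$, $Q^*$, and $\mu$ keep their original meaning.

1\. *The starting blocks have fresh noise.* Put $K_i=[S_{ij}M_j]_{j\sim i}$ and $\nu_i^2=\alpha_i/p_2$. We claim that

$$Y_i\approx U_iK_i+\nu_iG_i,$$

where all entries of the $G_i$ are independent $N(0,1/n_i)$ variables, independent of $U$ and $W^{(1)}$. Indeed, given $U$ and $W^{(1)}$, the Gaussian matrices $W_{ij}^{(2)}V_j$ and $W_{ji}^{(2)}V_i$ are dependent only through $V_i^{\mathsf T}W_{ij}^{(2)}V_j\approx0$. Replacing this component by a fresh copy in one of them proves the claim.

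2\. *The Krylov spaces contain the recursion.* Apply Lemma 2.4 from $(0,0)$ with

$$\Theta_i=\alpha_i'\nu_i^{-2}K_iK_i^{\mathsf T},\qquad J_i=\alpha_i'\nu_i^{-1}G_iK_i^{\mathsf T}.$$

Then $U_i\Theta_i+J_i\approx\alpha_i'\nu_i^{-2}Y_iK_i^{\mathsf T}$. For $l\ge1$, (2.4) gives

$$U_iS_{ij}Q_j^l+L_{ij}Z_j^l\approx A_{ij}^{(1)}Z_j^l-\alpha_j'Z_i^{l-1}S_{ij}R_j^{l-1}.$$

Substituting these in (2.5) shows inductively that $Z_i^l$ is within $o(1)$ of a matrix with columns in $\mathcal K_i^l$. Thus $(I-P_i)U_i\approx(I-P_i)(U_i-Z_i^t)$. The Gram matrix of $U_i-Z_i^t$ is asymptotic to $I-Q_i^t$, so

$$U_i^{\mathsf T}P_iU_i\succeq Q_i^t-o(1)I. \tag{3.6}$$

3\. *The recursion approaches $Q^*$.* W.h.p. $\|\Lambda_i^l\|\le C$, so $Q_i^{l+1}\succeq\delta\,(K_iK_i^{\mathsf T}+\Gamma_i(Q^l))$. Iterating and using (3.4) gives $Q_i^{t_0}\succeq\theta_{t_0}I\succeq\theta_{t_0}Q_i^*$ for a constant $\theta_{t_0}\in(0,1)$.

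Also $Q^{l+1}\succeq F(Q^l/(1+\tau))$. Lemma 2.2 therefore gives $Q^l\succeq\theta_lQ^*$, where

$$\frac1{\theta_{l+1}}=\mu+\frac{(1-\mu)(1+\tau)}{\theta_l},\qquad \theta_l\to1-\frac{\tau(1-\mu)}{\mu}.$$

Taking $\tau$ small and then $t$ large makes $\theta_t$ as close to one as desired.

4\. *Compression loses nothing.* The $P_i$ have rank $O(k)$ and are independent of $W^{(3)}$, so $P_iW_{ij}^{(3)}P_j\approx0$. The matrix in step 6 is thus asymptotic to $P_iU_i[S_{ij}U_j^{\mathsf T}P_j]_{j\sim i}$. This has rank $k$, and its $k$th singular value is bounded away from zero by (3.6), (1.2), and $Q^*\succeq\mu I$.

Perturbation of singular subspaces gives $\hat U_i\hat U_i^{\mathsf T}U_i\approx P_iU_i$, which proves the first inequality. It also gives $\hat X_{ij}\approx P_iX_{ij}P_j$. The difference has rank at most $2k$, and hence Frobenius norm $o(\sqrt k)$. The second inequality now follows from (3.1). ∎

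## 4. Below the threshold.

In this section $S_{ij}=s_{ij}O_{ij}$ with orthogonal matrices $O_{ij}=O_{ji}^{\mathsf T}$. We write $O_\gamma$ and $w_\gamma$ for products along a walk in $\mathcal G$, and put $\ell=r+c$.

### 4.1. Polynomial estimators.

THEOREM 4.1. *Suppose $\tilde\rho<1$ and $k\to\infty$. Let the bases be Gaussian and the $O_{ij}$ be independent and Haar distributed. For large $n$, every matrix $P$ whose entries are polynomials in $A$ of degree at most $k^{1/18}$ satisfies*

$$\frac{\bigl(\mathbb E\operatorname{tr}(U_i^{\mathsf T}PU_i)\bigr)^2}{k\,\mathbb E\|P\|_F^2}\le C\,\frac kn.$$

For a rank-$k$ projector whose squared cosines average $q$, the left side would be about $q^2$. The proof rests on two lemmas about cumulants of traces. The first is a standard kind of estimate (see [14] for the unitary group), and we include its short proof.

LEMMA 4.2. *For fixed words $z_1,\dots,z_q$ in independent Haar orthogonal matrices and their inverses, $\kappa_q(\operatorname{tr}z_1,\dots,\operatorname{tr}z_q)=O(k^{2-q})$.*

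*Proof.* We induct on the total length $d$. The claim is immediate if some word reduces to the identity. Otherwise we may take $z_1$ cyclically reduced and beginning with a generator $O$. Let $E$ range over $e_ae_b^{\mathsf T}-e_be_a^{\mathsf T}$, $a<b$. Then

$$\sum_EEYE=Y^{\mathsf T}-(\operatorname{tr}Y)I,\qquad\sum_E\operatorname{tr}(EY)\operatorname{tr}(EZ)=\operatorname{tr}(YZ^{\mathsf T})-\operatorname{tr}(YZ).$$

Put $\phi=\exp(\sum_{l\ge2}u_l\operatorname{tr}z_l)$. The expectation $\mathbb E[\operatorname{tr}(Ez_1)\phi]$ is invariant under $O\mapsto e^{uE}O$. Differentiate at $u=0$, sum over $E$, divide by $\mathbb E\phi$, and extract the coefficient of $u_2\cdots u_q$.

The first letter of $z_1$ contributes $(1-k)\kappa_q$. Any other occurrence of $O^{\pm1}$ in $z_1$ splits it into two nonempty words, and an occurrence in $z_l$ merges $z_l$ with $z_1$. Hence $(k-1)\kappa_q$ is a signed sum of boundedly many terms of two kinds:

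- cumulants of order $q+1$, $q$, or $q-1$, of total length at most $d$;
- products $\kappa_a\kappa_{q+1-a}$ in which each factor has total length less than $d$.

Let $b_q$ be the maximum of $k^{q-2}|\kappa_q|$ over total length at most $d$, with $b_0=0$, and let $b=\max_qb_q$. Only $q\le d$ matters. We obtain $b_q\le C(1+b_{q-1}+b/k)$. Hence $b\le C(1+b/k)$, and $b=O(1)$. ∎

There are exponentially many walks of a given length, so a bound for each cumulant separately is not enough. We instead apply the polynomial method of [10] to their sum of squares.

LEMMA 4.3. *Fix $\theta>\tilde\rho$. For positive integers with $d_0+\dots+d_p=d$, let*

$$\Xi(k)=\sum w_{\gamma_0}\cdots w_{\gamma_p}\,\kappa(\operatorname{tr}O_{\gamma_0},\dots,\operatorname{tr}O_{\gamma_p})^2,$$

*summed over closed walks with $|\gamma_l|=d_l$. There is a $C$, independent of $p$ and $d$, such that for $k\ge Cd^4$*

$$\Xi(k)\le C\theta^dk^2\,(Cd^{35}/k^2)^p.$$

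*Proof.* For independent families $O,O'$, form the block matrix $\mathbf K=(w_{ij}O_{ij}\otimes O'_{ij})$, of order $\ell k^2$. Then

$$\operatorname{tr}\mathbf K^{q}=\sum_{\gamma\text{ closed},\,|\gamma|=q}w_\gamma\operatorname{tr}O_\gamma\operatorname{tr}O'_\gamma.$$

Fix $O'$ and replace $O$ by free generators. The resulting operator acts on a disjoint union of covering trees. On a tree the factors $O'_{ij}$ can be removed by a block diagonal change of basis, so the norm is $\tilde\rho$. Always $\|\mathbf K\|\le\rho$. Theorem 2.6 therefore gives $\mathbb E\|\mathbf K\|^d\le2\theta^d$ for $k\ge k_0:=C_0d^4$, with a large integer $C_0\ge50$.

Expand both cumulants in each square by the moment–cumulant formula, using an independent family for each part of each partition. For $p+1\le d$ variables, the absolute values of the coefficients in that formula sum to at most $d^p$. After summing over walks, each term is an expected product of $p+1$ traces $\operatorname{tr}\mathbf K_l^{d_l}$, with every $\mathbf K_l$ distributed as $\mathbf K$. Hölder's inequality gives

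$$k^{-2p-2}\,\Xi(k)\le b:=2\theta^dd^{2p}\ell^{p+1},\qquad k\ge k_0. \tag{4.1}$$

The orthogonal Weingarten function of degree $2q$ is a linear combination of reciprocals of products of $q$ factors $k+j$, with $|j|\le2q$ [12, Thm. 3.1]. Hence, for $k\ge k_0$, $\Xi$ is a rational function whose denominator divides $\prod_{|j|\le d}(k+j)^d$. Lemma 4.2 gives $\Xi(k)=O(k^{2-2p})$. Consequently

$$f(z)=z^{2p+2}\,\Xi(1/z)\prod_{j=1}^d(1-j^2z^2)^d$$

is a polynomial of degree at most $5d^2$ that vanishes to order at least $4p$ at zero.

On $[0,1/k_0]$, Markov's polynomial inequality gives $\|f'\|_\infty\le50d^4k_0\|f\|_\infty\le k_0^2\|f\|_\infty$. Each point of this interval is within $1/(2k_0^2)$ of a point $1/k$ with $k\ge k_0$, where $|f|\le b$ by (4.1). Thus $\|f\|_\infty\le2b$.

Applying Markov's inequality $4p$ times and then Taylor's theorem gives $|f(1/k)|\le2b(k_0^2/k)^{4p}$. The product over $j$ in the definition of $f$ is at least $1/2$ at $z=1/k$. Therefore

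$$\Xi(k)\le8\ell\,\theta^dk^2\,(\ell d^2k_0^8/k^2)^p. \tag{4.2}$$

This implies the claim, with a factor $d^p$ to spare. ∎

*Proof of Theorem* 4.1. Fix $\theta\in(\tilde\rho,1)$. Write the rows of $U_j$ as $u_a^{\mathsf T}/\sqrt{n_j}$, with standard Gaussian vectors $u_a$. We apply Theorem 2.7 to $Y=\sqrt n\,X$ and $x=u_1^{\mathsf T}u_2$, where $1,2$ are distinct indices in cluster $i$. An entry of block $(j,l)$ of $Y$ is

$$Y_{ab}=w_{jl}^{1/2}(n_jn_l)^{-1/4}\,u_a^{\mathsf T}O_{jl}u_b.$$

Fix the blocks containing $d$ entries. Together with $x$, these entries involve $2d+2$ occurrences of vectors $u_a$, which we call slots. Let $\pi$ range over perfect matchings of the slots that stay within clusters and do not match the two slots of $x$ together. If there are none, the cumulant is zero. Otherwise let $2q_j$ be the number of slots in cluster $j$.

Joining also the two slots of each factor decomposes $\pi$ into closed walks $\gamma_0,\dots,\gamma_p$ of positive lengths. Let $\kappa_\pi$ be the joint cumulant of their traces $\operatorname{tr}O_{\gamma_l}$. For an assignment $\mathbf a$ of indices to the entries, let $\chi_\pi(\mathbf a)$ indicate that matched slots have equal indices. Wick's formula given $O$ and the law of total cumulance yield

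$$\kappa(x,Y_{a_1b_1},\dots,Y_{a_db_d})=\beta\sum_\pi\chi_\pi(\mathbf a)\kappa_\pi,\qquad\beta^2=\bar w\,n_i\prod_jn_j^{-q_j},$$

where $\bar w$ is the product of the weights of the $d$ blocks.

Consider the Gram matrix of the functions $\chi_\pi$. By Wick's formula, with independent standard Gaussian vectors $\zeta_j\in\mathbb R^{n_j}$, each of its row sums equals

$$\mathbb E\Bigl[\zeta_{i,1}^2\zeta_{i,2}^2\|\zeta_i\|^{2q_i-4}\prod_{j\ne i}\|\zeta_j\|^{2q_j}\Bigr]\le n_i^{-2}\prod_jn_j^{q_j}e^{q_j^2/n_j}.$$

The exponential factors are bounded for $d\le k^{1/18}$. The Gram matrix is symmetric with nonnegative entries, so its norm is at most its row sum. The sum of the squared cumulants over $\mathbf a$ is therefore at most $(C/n)\,\bar w\sum_\pi\kappa_\pi^2$.

Every choice of blocks and matching arises from a list of closed walks and one of the $d!$ numberings of its steps. There are at most $d^p$ choices of $(d_0,\dots,d_p)$. Since $\mathbb Ex=0$, (4.2) bounds the sum in Theorem 2.7 by

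$$\frac{Ck^2}{n}\sum_{1\le d\le k^{1/18}}\theta^d\sum_{p\ge0}\Bigl(\frac{Cd^{35}}{k^2}\Bigr)^p\le\frac{Ck^2}{n}.$$

An off-diagonal entry of $U_iU_i^{\mathsf T}$ has the form $x/n_i$. By the Cauchy–Schwarz inequality, these entries contribute at most $(Ck^2n^{-1}\mathbb E\|P\|_F^2)^{1/2}$ to $|\mathbb E\operatorname{tr}(U_i^{\mathsf T}PU_i)|$. The diagonal obeys the same bound, because its expected squared norm is at most $3k^2/n_i$. ∎

### 4.2. Exhaustive search.

When $\tilde\rho<1<\rho$ and $k\log^3n=o(n)$, the data in Theorem 4.1 still carry information about the bases.

PROPOSITION 4.4. *Suppose $S_{ij}=s_{ij}O_{ij}$, $\rho>1$, and $k\log^3n=o(n)$. Take $m$ from Lemma 2.1 for $\mathcal G$. Maximize*

$$\sum_i\sum_{j\sim i}s_{ij}\operatorname{tr}(V_i^{\mathsf T}A_{ij}V_jO'_{ji})$$

*over $V_i^{\mathsf T}V_i=m_iI_k$ and orthogonal $O'_{ji}=(O'_{ij})^{\mathsf T}$. W.h.p. every maximizer satisfies $\sum_i\|U_i^{\mathsf T}V_i\|_F^2\ge\delta k$.*

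*Proof.* Take $E_i=U_i$. Set $Z_i^0=0$ and $Z_i^{t+1}=m_iU_i+g_i\sum_jL_{ij}Z_j^tS_{ji}$. By (2.3), $(Z_i^t)^{\mathsf T}Z_i^t\approx z_i^tI$, where $z_i^{t+1}=m_i^2+(\Upsilon z^t)_i$. Lemma 2.1 shows that $z^t\to m$. Likewise $\|Z_i^{t+1}-Z_i^t\|^2\le C\|\Upsilon^t\|+o(1)$. By (2.4) and (2.1),

$$\sum_jA_{ij}Z_j^tS_{ji}\approx g_i^{-1}Z_i^{t+1}+(D_i-g_i^{-1})Z_i^{t-1}.$$

Normalizing $Z^t$ and taking $t$ large shows that the maximum is at least $k\sum_iD_im_i-o(k)$.

For fixed $O'$, the noise part of the objective is the quadratic form of $N=(s_{ij}W_{ij}\otimes O'_{ij})$. The first paragraph of the proof of Lemma 3.3 applies to this $N$, now with $v=O(\sqrt{k/n})$. The supremum of the noise part over $V$ therefore has median at most $k\sum_i(D_i-\eta)m_i$.

This supremum is $O(\sqrt{k/n})$-Lipschitz in the standardized noise. For fixed $\epsilon>0$, it exceeds its median by $\epsilon k$ with probability at most $e^{-\delta kn}$. An $\epsilon$-net for $O'$ in the spectral norm has $e^{O(k^2)}$ elements, and rounding to it costs $O(\epsilon k)$ w.h.p. Taking $\epsilon$ small, we find that w.h.p. the noise part is at most $k\sum_i(D_i-\eta/2)m_i$ for all $V$ and $O'$.

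At a maximizer the signal part is thus at least $\delta k$. It is also at most $C\sum_i\|U_i^{\mathsf T}V_i\|_F^2$. ∎

## 5. Related work.

The error bounds in [19], and the quasi-optimality results of Amsel et al. [2] for formats with shared bases, measure the distance to the given matrix $A$. In (1.1) that distance is dominated by noise, and it does not determine the principal angles.

For one block of fixed rank, the threshold and the angles are due to Benaych-Georges and Nadakuditi [7]. Baharav et al. [3], following Hong et al. [15], determine the optimally weighted SVD of blocks that share one subspace. In our terms $\mathcal G$ is then a star, and their threshold is $\sum_jw_{ij}^2>1$. Applied to a block row of a uniform $c\times c$ partition, it requires $w>1/\sqrt c$. For $c\ge2$, Theorem 3.2 lowers this to $w>1/(2\sqrt{c-1})$.

Reeves [18] and Behne and Reeves [6] give information limits for related models with known coefficients and fixed rank. Fixed point equations such as (1.3) are familiar from that setting, and Theorem 3.1 should be viewed as a direct version that is uniform in $k=o(n)$. Spectral methods and lower bounds for a rank-one signal with a known block profile appear in [13, 16, 17], and Yang, Sen, and Lu [22] treat multi-view models. The weights and diagonal shifts in $H$ are those of the linearized message passing matrix in [16, 17]. What we add is the unrolling, which needs no alignment of the core blocks, and the proof that it leads to the known-core optimum.

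Agterberg [1] studies statistical and computational limits for one subspace common to several matrices. Sohn and Wein [21] prove sharp low-degree estimation thresholds, including one for a single spiked Wigner matrix. We are not aware of earlier work on the covering tree threshold for (1.1).

## 6. Conclusions.

In the model (1.1)–(1.2), blocks that are individually useless can jointly give accurate cluster bases. When $\tilde\rho>1$, neither ignorance of the core nor a restriction to polynomial time costs more than an arbitrarily small loss in accuracy. When $\tilde\rho<1$, randomly rotated cores of growing rank defeat all polynomials of degree at most $k^{1/18}$.

The lower bound concerns polynomials and is not an unconditional bound on running time. It is also a worst-case statement over cores, so particular cores may be easier. The unrolling may be very large near the threshold, and we make no claim about practical speed. The case $\tilde\rho=1$, a growing number of clusters, and the sparse noise of network data remain open.

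## REFERENCES

[1] J. Agterberg, *Statistically and computationally optimal estimation and inference of common subspaces*, arXiv:2606.06483, 2026.

[2] N. Amsel, T. Chen, F. Duman Keles, D. Halikias, C. Musco, C. Musco, and D. Persson, *Quasi-optimal hierarchically semi-separable matrix approximation*, arXiv:2505.16937, 2025.

[3] T. Z. Baharav, P. B. Nicol, R. A. Irizarry, and R. Ma, *Stacked SVD or SVD stacked? A random matrix theory perspective on data integration*, arXiv:2507.22170, 2025.

[4] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, *Matrix concentration inequalities and free probability*, Invent. Math., 234 (2023), pp. 419–487.

[5] M. Bayati and A. Montanari, *The dynamics of message passing on dense graphs, with applications to compressed sensing*, IEEE Trans. Inform. Theory, 57 (2011), pp. 764–785.

[6] J. K. Behne and G. Reeves, *Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity*, in Proceedings of AISTATS, 2022.

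[7] F. Benaych-Georges and R. R. Nadakuditi, *The singular values and vectors of low rank perturbations of large rectangular random matrices*, J. Multivariate Anal., 111 (2012), pp. 120–135.

[8] E. Bolthausen, *An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model*, Comm. Math. Phys., 325 (2014), pp. 333–366.

[9] M. Brennan, G. Bresler, and W. Huleihel, *Reducibility and computational lower bounds for problems with planted sparse structure*, in Proceedings of COLT, 2018.

[10] C.-F. Chen, J. Garza-Vargas, J. A. Tropp, and R. van Handel, *A new approach to strong convergence*, arXiv:2405.16026, 2024.

[11] C.-F. Chen, J. Garza-Vargas, and R. van Handel, *A new approach to strong convergence II. The classical ensembles*, arXiv:2412.00593, 2024.

[12] B. Collins and S. Matsumoto, *On some properties of orthogonal Weingarten functions*, J. Math. Phys., 50 (2009), 113516.

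[13] D. De and D. Kunisky, *Computational and statistical lower bounds for low-rank estimation under general inhomogeneous noise*, arXiv:2510.08541, 2025.

[14] A. Guionnet and J. Novak, *Asymptotics of unitary multimatrix models: The Schwinger–Dyson lattice and topological recursion*, J. Funct. Anal., 268 (2015), pp. 2851–2905.

[15] D. Hong, F. Yang, J. A. Fessler, and L. Balzano, *Optimally weighted PCA for high-dimensional heteroscedastic data*, SIAM J. Math. Data Sci., 5 (2023), pp. 222–250.

[16] P. Mergny, J. Ko, and F. Krzakala, *Spectral phase transition and optimal PCA in block-structured spiked models*, arXiv:2403.03695, 2024.

[17] A. Pak, J. Ko, and F. Krzakala, *Optimal algorithms for the inhomogeneous spiked Wigner model*, in Advances in Neural Information Processing Systems 36, 2023.

[18] G. Reeves, *Information-theoretic limits for the matrix tensor product*, IEEE J. Sel. Areas Inform. Theory, 1 (2020), pp. 777–798.

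[19] B. Savas and I. S. Dhillon, *Clustered matrix approximation*, SIAM J. Matrix Anal. Appl., 37 (2016), pp. 1531–1555.

[20] T. Schramm and A. S. Wein, *Computational barriers to estimation from low-degree polynomials*, Ann. Statist., 50 (2022), pp. 1833–1858.

[21] Y. Sohn and A. S. Wein, *Sharp phase transitions in estimation with low-degree polynomials*, in Proceedings of STOC, 2025.

[22] X. Yang, S. Sen, and Y. M. Lu, *Sharp spectral thresholds for multi-view spiked Wigner models*, arXiv:2605.19894, 2026.
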